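# Scalar Step Sizes Alone Accelerate the Solution of Monotone Equations with Lipschitz Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract** Spectral gradient projection methods for a monotone system $H(x)=0$ repeat the update $z=x-aH(x)$, $x^+=x-bH(z)$, and differ only in the choice of the scalars $a,b$. The standard guarantee for this update is $O(\varepsilon^{-2})$ evaluations for a residual $\varepsilon$. We prove that the scalars alone can improve this order on nonlinear problems. We consider unconstrained equations in which $H$ is monotone and Lipschitz and has a Lipschitz Jacobian, with known bounds on both constants. For every $\eta>0$ we give a randomized adaptive rule for positive $a,b$ that needs $O(\varepsilon^{-4/3-\eta})$ evaluations in expectation, independently of the dimension. The count includes rejected trial steps. No Jacobian is evaluated, and no momentum or anchor enters the update.

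**MSC:** 65H10, 47H05, 90C56, 90C60

**Keywords:** Derivative-Free Method; Spectral Step Size; Extragradient Method; Nonlinear Monotone Equations

## 1. Introduction

Let $H:\mathbb R^n\to\mathbb R^n$ be monotone, so that $\langle H(x)-H(y),x-y\rangle\ge0$ for all $x,y$. We study the system
$$H(x)=0,\tag{1.1}$$
which includes the optimality conditions of convex minimization, convex-concave saddle problems and monotone games. The Euclidean norm is written $|\cdot|$.

For large systems, methods that only evaluate $H$ are attractive. Zhang and Zhou [1] combined the spectral parameter of Barzilai and Borwein [2] with the hyperplane projection of Solodov and Svaiter [3]. Without constraints, their method and its spectral successors have the form
$$z_k=x_k-a_kH(x_k),\qquad x_{k+1}=x_k-b_kH(z_k),\qquad a_k,b_k>0.\tag{1.2}$$
Here $a_k$ is a spectral parameter times a line search factor, and $b_k$ comes from the projection. The extragradient method [4] is the case $a_k=b_k$.

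Aji et al. [5] recently added inertia to such a method and reported faster convergence in experiments. Their inertial points serve only to compute the spectral parameter, so the unconstrained iteration is still (1.2). This raises a question: *can information that enters only through the scalars improve the worst-case order of (1.2)?*

Constant and projection-type scalars reach $|H(x)|\le\varepsilon$ in $O(\varepsilon^{-2})$ evaluations [6, 7, 8]. For constant scalars this is tight on affine maps [6]. Anchoring gives $O(\varepsilon^{-1})$ [9], but it changes the update. Step sizes alone are known to accelerate convex minimization [10, 11], and signed steps give optimal rates on bilinear problems [12].

The closest work is that of Wu, Zheng, Cai and Luo [13]. They obtain a nearly optimal rate for (1.2) on biaffine saddle problems, using power-law steps, the van der Corput ordering and a small ratio $b_k/a_k$. We borrow these three ingredients. We know of no published exponent below $2$ for (1.2) on general smooth monotone maps.

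The difficulty is that a long step leaves the region where $H$ is nearly affine. At residual $\varepsilon$, Taylor's formula controls $H(z_k)$ only for $a_k$ up to about $\varepsilon^{-1/2}$. Our steps reach $\varepsilon^{-2/3}$. The method rests on the following points:

- If short steps fail to reduce the residual, monotonicity forces the Jacobian to be nearly constant along their path, in a norm determined by its symmetric part.
- The remaining nonlinearity can concentrate where a long step begins. Random waiting times at all scales avoid such places.
- If the residual vector turns quickly, long steps reduce its norm. Otherwise they reduce the distance to the solutions.

The contributions are as follows:

- For unconstrained monotone equations with Lipschitz $H$ and Lipschitz Jacobian, we give a randomized rule for (1.2) with expected complexity $O(\varepsilon^{-4/3-\eta})$ (Theorem 2.10).
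- For comparison, we check that the algorithms of [5] need order $\varepsilon^{-2}$ iterations on the same class (Proposition 3.1).

Section 2 contains the algorithms and their analysis, Section 3 the comparison, and Section 4 the conclusion.

## 2. Developed algorithms and their complexity

**Definition 2.1.** The *step* $(a,b)$ maps $x$ to $x^+=x-bH(z)$, where $z=x-aH(x)$. Its *gain* is $2ab\langle H(z),H(x)\rangle-b^2|H(z)|^2$, and its *polynomial* is $1-b\lambda+ab\lambda^2$. Along a sequence of steps, gains are added and polynomials are multiplied. The step $(\frac12,\frac12)$ is called *short*.

We normalize the Lipschitz constant of $H$ to one. The algorithms use an absolute integer $b_0$, an integer $\ell>4b_0$, an exponent $\beta=1+\nu$ with $\nu>0$ small, and a large threshold $m_0$, chosen in this order. Lemma 2.4 supplies constants $\gamma,c_1\in(0,1)$ and $C_1,C_2,u_0,n_0\ge1$ that depend on $\nu$. For an integer $m\ge m_0$ put
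$$Q=\lceil m^{1/\ell}\rceil,\qquad \Lambda=Q^{1/(100\ell)},\qquad y_*=\sqrt{(2-\gamma)/\gamma}.$$
Let $\chi_1,\chi_2,\ldots=\frac12,\frac14,\frac34,\frac18,\ldots$ be the binary van der Corput sequence.

> **Algorithm 1: $\mathrm{Block}(u)$, for $u_0\le u\le m$**
>
> **Step 0:** If $u\le100u_0$, take $n_0$ short steps and stop (a *base block*).
>
> **Step 1:** Set $s=\max\{u_0,u/Q\}$, $N=\lceil C_1(u/s)^\beta\rceil$ and $a_l=\min\{c_1s\chi_l^{-1/\beta},y_*u\}$. Call $k\in(N,2N]$ *clean* if $a_l\le C_2s(k-l+1)$ for all $1\le l\le k$. Draw a clean index $U$ uniformly.
>
> **Step 2:** Run *slot* $0$, which is one *damping block* $\mathrm{Block}(s)$.
>
> **Step 3:** For $l=1,\dots,U$ run *slot* $l$: the *waiting block* $\mathrm{Block}(\max\{u_0,a_l/\Lambda\})$, the *long step* $(a_l,\gamma a_l)$, and a damping block $\mathrm{Block}(s)$.
>
> **Step 4:** Run the *closing block* $\mathrm{Block}(s)$.

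All random draws are independent. The scalars of a block do not depend on $H$.

> **Algorithm 2: Randomized spectral method**
>
> **Input:** $x=x_0$, a length $\varrho>0$ and a tolerance $\varepsilon>0$.
>
> **Step 1:** Set $G=|H(x)|$ and stop if $G\le\varepsilon$. Set $m=\lfloor(\varrho/G)^{2/3}\rfloor$. If $m<m_0$, take one short step and repeat Step 1.
>
> **Step 2:** Set $B=Q^{b_0}$, $\theta=G/(B^3\sqrt m)$ and $d=\theta^2/B^4$. Compute $x^0=x,x^1,\dots,x^{2Bm}$ by short steps, and write $g_i=H(x^i)$. If $|g_{2Bm}|^2\le G^2-d$, set $x=x^{2Bm}$ and go to Step 1.
>
> **Step 3:** Among $(0,m)$ and the pairs $(k,j)$ with $1\le j<m$ and $|g_{k+j}-g_k|>\theta$, choose one that minimizes $k+2Bj$.
>
> **Step 4:** Draw an integer $k_1$ uniformly from $[k+Bj/3,k+2Bj/3]$. From $x^{k_1}$ run $Q$ consecutive copies of $\mathrm{Block}(j)$, reaching $x'$.
>
> **Step 5:** Accept this trial if its gain is at least $j^2G^2$ and
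> $$|H(x')|^2\le\begin{cases}G^2-d,&j<m,\\ G^2(1+1/m),&j=m.\end{cases}$$
> Set $x=x'$ if it is accepted and $x=x^{2Bm}$ otherwise. Go to Step 1.

**Remark 2.2.** The retained steps form a single sequence of the form (1.2). The time $j$ in which the residual turns by $\theta$ plays the role of the spectral parameter. Step 5 is a watchdog test in the sense of [14]. It requires a positive gain from the whole trial, so an individual step need not be a relaxed hyperplane projection.

We use the following suppositions:

- **(S1)** $H$ is monotone and $L$-Lipschitz on $\mathbb R^n$.
- **(S2)** $H$ is differentiable and $H'$ is $M$-Lipschitz in operator norm, with $M>0$.
- **(S3)** $H$ has a zero $\hat x$ with $|x_0-\hat x|\le R$.

Until Theorem 2.10, $L=1$ and $\varrho\le1/M$.

**Lemma 2.3.**

(i) *A step decreases $|x-\hat x|^2$ by at least its gain.*

(ii) *If $g=H(x)$, $g'=H(x')$, $\tau>0$ and $h=(x-x')/\tau$, then*
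$$|g|^2-|g'|^2=|g-h|^2-|g'-h|^2+\tfrac2\tau\langle g-g',x-x'\rangle.\tag{2.1}$$

(iii) *A short step, with $g=H(x)$ and $g^+=H(x^+)$, has gain at least $\frac3{16}|g|^2$, and*
$$|g|^2-|g^+|^2\ge\tfrac34|g-H(z)|^2\ge\tfrac13|g-g^+|^2.$$

*Proof.* For (i), expand the square and use $\langle H(z),z-\hat x\rangle\ge0$. Part (ii) is an expansion. For (iii), use $|g-H(z)|\le|g|/2$, $|g^+-H(z)|\le|g-H(z)|/2$, and (2.1) with $\tau=\frac12$. ∎

**Convention.** We write $X\lesssim Y$ if $X\le m^{c\nu}Y$ for $m\ge m_0$, where $c$ depends only on $\ell$ and $m_0$ may depend on $\ell,\nu$. This absorbs constants and powers of $\ln m$. Blocks are nested to a depth bounded in terms of $\ell$, so one such factor may be lost at each depth. Only finitely many such factors occur. We choose $\nu$ so small that each is at most $\Lambda^{1/10}$.

### 2.1. The polynomials

Let $\Omega=\{\lambda\in\mathbb C:|\lambda|\le1,\ \operatorname{Re}\lambda\ge0\}$.

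**Lemma 2.4.** *The constants can be chosen so that the following hold.*

(i) *The polynomial $p$ of $\mathrm{Block}(u)$ satisfies $|p|\le\min\{1,(u|\lambda|)^{-20}\}$ on $\Omega$, and $|p|\le(1+cu^2|\lambda|^2)^{-10}$ on $\partial\Omega$ with $c=c(\nu)>0$. A non-base block has at least $N/2$ clean indices and contains a step with $y_*u/4\le a\le y_*u/2$.*

(ii) *We have $a_l\le2sl$. Consider $r$ consecutive slots among $0,\dots,2N$, with polynomial $P$ and largest long step $a_*$, and put $\tau=sr$. Then $\sum a_l\lesssim a_*+\tau$ and, on $\Omega$,*
$$(1+\tau|\lambda|)^6|P|\lesssim1+(a_*/\tau)^2.$$

(iii) *Let $(a,b)$ be any step in the first of these slots, and let $P_>$ be the polynomial of the later steps in them. Then $(1+a|\lambda|)|P_>|\lesssim1+(a_*/\tau)^2$ on $\Omega$. Unless the step lies in the last damping block, the bound holds with an extra factor $(1+\tau|\lambda|)^{-5}$. If $P_>$ instead runs to the end of the block, then $(1+a|\lambda|)|P_>|\lesssim1$.*

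(iv) *The number of steps in a block and the sum of their $a$'s are at most $Du$, with $1\le D\lesssim1$. This remains true if all $2N$ slots are run.*

*Proof.* Any $2^i$ consecutive $\chi_l$ fall one into each dyadic cell of length $2^{-i}$. Hence the $i$th smallest of $r$ consecutive terms is at least $(i-1)/(2r)$. Also $\chi_l\ge1/(2l)$. This proves the claims about the $a_l$, and shows that all but one of the long steps in (ii) are at most $2\tau$.

Slot $l$ prevents at most $a_l/(C_2s)$ indices from being clean, and $\sum_{l\le2N}a_l=O(sN)$. A large $C_2$ therefore leaves $N/2$ clean indices. For large $C_1$, the step required in (i) is found among $l=1,2,4,\ldots$. Part (iv) follows by induction, since $sN\lesssim u$.

Lemma 2.3, applied to multiplication by $\lambda$ on $\mathbb C$, bounds the squared modulus of a short step's polynomial by $1-\frac3{16}|\lambda|^2$. A large $n_0$ thus gives (i) for base blocks. Now assume (i) for all sub-blocks.

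At $\lambda=i\omega$, the polynomial of a long step has modulus $\exp g(a|\omega|)$, where
$$g(t)=\tfrac12\ln\big(1-\gamma(2-\gamma)t^2+\gamma^2t^4\big).$$
This function is negative on $(0,y_*)$ and increasing beyond $y_*$. Fix $\gamma$ so small that $\int_0^\infty g(t)t^{-\beta-1}dt<0$. This is possible because, with $x=\gamma t^2$, a positive multiple of the integral tends, as $\gamma\to0$, to
$$\int_0^\infty\ln|1-x|\,x^{-\beta/2-1}dx=\frac{2\pi}\beta\cot\frac{\pi\beta}2<0.$$
We estimate $P$ on $\partial\Omega$ in three cases.

*Case 1: $u|\lambda|\le1$.* Here $\lambda$ is imaginary and every factor has modulus at most one. The step singled out in (i) contributes at most $\exp(-cu^2|\lambda|^2)$.

*Case 2: $u|\lambda|>1$ and $s|\lambda|<u_0$.* Again $\lambda$ is imaginary. Put $y=c_1s|\lambda|$. Removing the cap $y_*u$ can only increase the terms, so it suffices to sum $g(y\chi_l^{-1/\beta})$.

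Split the slots into groups of length $N'=2^i$, where $K_0\le N'y^\beta<2K_0$. Take $K_0$ large and $c_1u_0$ small. In a full group, the terms with $\chi_l\ge1/N'$ form a Riemann sum of a function of variation $O(\ln K_0)$. Their sum is at most
$$N'\beta y^\beta\int_y^{yN'^{1/\beta}}g(t)t^{-\beta-1}dt+O(\ln K_0)\le-cK_0+O(\ln K_0).$$
The remaining term is at most $O(\ln K_0)+2\ln(1/(N'\chi_l))$.

Set aside the smallest $\chi_l$ of the whole run. By the spacing of the $\chi_l$, the other logarithms $\ln(1/(N'\chi_l))$ total $O(1)$ per group. The other terms of an incomplete group contribute at most a constant. Hence
$$|P|\le C(1+a_*|\lambda|)^2\exp\big(-cr(s|\lambda|)^\beta\big).$$

*Case 3: $s|\lambda|\ge u_0$.* This case includes the arc. By the same spacing, the long steps contribute at most $(1+a_*|\lambda|)^2(Cs|\lambda|)^{2r}$, with $C$ absolute. The damping blocks contribute at most $(s|\lambda|)^{-20r}$. For large $u_0$,
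$$|P|\le(1+a_*|\lambda|)^2(s|\lambda|)^{-16r}.$$

For $r\ge N$ and large $C_1$, Cases 2 and 3 give $|P|\le\frac12(u|\lambda|)^{-20}$. Together with Case 1 and the maximum principle, this proves (i). The three cases also prove (ii), because $\tau\lesssim u$ and, in Case 2, $(s|\lambda|)^\nu\ge Q^{-\nu}$.

The same estimates hold if the first waiting block, or that block and the first long step, are omitted. Part (iii) follows by induction on the depth. Here we use that at most one long step exceeds $2\tau$, and that $U$ is clean. ∎

For a sequence of our steps with polynomial $P$ and duration $\tau=\sum b$, put
$$\widehat P=(P-1)/\lambda,\qquad \widetilde P=(P-1+\tau\lambda)/\lambda^2.$$
Since $\sum a\le\tau/\gamma$, expanding the product for $\tau|\lambda|\le1$ shows that, whenever $|P|\lesssim1$ on $\Omega$,
$$|\widehat P|\lesssim\frac\tau{1+\tau|\lambda|},\qquad|\widetilde P|\lesssim\frac{\tau^2}{1+\tau|\lambda|}.\tag{2.2}$$

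### 2.2. Monotone maps near a line

Fix a monotone matrix $A$ of norm at most one. The Crouzeix–Palencia theorem [15] bounds the norm of $F(A)$ by $(1+\sqrt2)$ times the maximum of $|F|$ on the numerical range of $A$, for rational $F$ with no poles there. That range lies in $\Omega$.

Put $J_\sigma=(\mathrm{Id}+\sigma A)^{-1}$. Both $J_\sigma$ and $\mathrm{Id}-J_\sigma=\sigma AJ_\sigma$ are nonexpansive. For $u\ge1$ define
$$|w|_u^2=\langle Aw,w\rangle+\frac{|w|^2}u,\qquad\|r\|_u=\max_{1\le\sigma\le u}\sqrt\sigma\,|J_\sigma r|,\qquad[w]_u=\|Aw\|_u+\frac{|w|}{\sqrt u}.$$
Let $|\cdot|_u^*$ be the norm dual to $|\cdot|_u$. Changing $u$ by a factor $\lesssim1$ changes these norms by factors $\lesssim1$.

**Lemma 2.5.** *Let $1\le\sigma\le u$.*

(i) *$\|r\|_u\le|r|_u^*\le\sqrt u|r|$ and $|w|_u\lesssim[w]_u$.*

(ii) *$\|r\|_\sigma\le\|r\|_u$, $|r|_\sigma^*\le|r|_u^*$ and $[w]_u\le2[w]_\sigma$.*

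(iii) *$|w|\le|J_\sigma^iw|+i\sqrt\sigma\,\|Aw\|_u$ for $i=1,2$.*

(iv) *If $|F|\lesssim1$ on $\Omega$, then $\|F(A)r\|_u\lesssim\|r\|_u$. If $(1+\tau|\lambda|)^4|F|\lesssim1$ with $1\le\tau\lesssim u$, then for $i=0,1,2$,*
$$|A^iF(A)r|\lesssim\tau^{-i-1/2}\|r\|_u,\qquad[A^iF(A)r]_u\lesssim\tau^{-i-1}\|r\|_u.$$

*Proof.* The identity $\sigma|J_\sigma r|_\sigma^2=\langle r,J_\sigma r\rangle$ gives the first inequality of (i), and also $|J_\sigma r|_\sigma\le|r|/\sqrt\sigma$. The second inequality follows from $|w|\le\sqrt u|w|_u$. Next write
$$w=J_uw+J_1Aw+\sum(\sigma'-\sigma)J_{\sigma'}J_\sigma Aw,$$
summing over $O(\ln 2u)$ consecutive scales $\sigma<\sigma'\le2\sigma$ from $1$ to $u$. Each term has $|\cdot|_u$-norm $O([w]_u)$, which completes (i).

Parts (ii) and (iii) follow from the definitions and $\mathrm{Id}-J_\sigma=\sigma AJ_\sigma$. For (iv), apply the Crouzeix–Palencia bound to $F$ and to $\lambda^i(1+\min\{\tau,u\}\lambda)F$ for $i\le3$. ∎

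**Definition 2.6.** Put $\delta=Q^{-6}$. A *frame of scale $u$* is a segment $y(t)=y-tv$, $|t|\le T_u:=10Du$, on which
$$|\langle(H'(y(t))-A)\xi,\zeta\rangle|\le\delta\ln(3m/u)\,|\xi|_u|\zeta|_u\quad\text{for all }\xi,\zeta.\tag{2.3}$$
We write $\psi(t)=H(y(t))-v$.

By (S2), a segment within distance $\delta/(M\sigma)$ of a frame satisfies (2.3) at any scale $\sigma\le u/3$. Moreover,
$$H(y(t)+w)=v+\psi(t)+Aw+r,\qquad|r|_\sigma^*\lesssim\delta[w]_u+M\sqrt\sigma|w|^2\quad(\sigma\le u).\tag{2.4}$$

Given a frame and a sequence of steps, assign to each iterate the *time* $t$, the sum of the preceding $b$'s. Assign time $t+a$ to its point $z$. The *offset* of a point is its difference from $y(\cdot)$ at its time.

Choose vectors $c,c'$, and define the *defect* $\rho$ at a point by
$$H(y(t)+w)=v+Aw+c+tc'+\rho.$$
Let $w_{\rm in}$ be the initial offset, $F=Aw_{\rm in}+c$ and $\alpha=AF-c'$. Induction over the steps shows that the final offset is
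$$w_{\rm in}-\tau F+\widetilde P(A)\alpha+e,\qquad e=-\sum b\,P_>(A)(\rho_z-aA\rho_x).\tag{2.5}$$
For $c'=0$ this is $w_{\rm in}+\widehat P(A)F+e$.

The first part of the next lemma uses a two-point case of the transportation formula [16]. The second part produces frames.

**Lemma 2.7.**

(i) *Let the midpoint $Y$ of $Y_1,Y_2$ lie within $1/(Mu)$ of a frame of scale $u$. If $E=\langle H(Y_1)-H(Y_2),Y_1-Y_2\rangle\le1/(M^2u^3)$, then*
$$|H(Y_1)+H(Y_2)-2H(Y)|_u^*\le C\sqrt E.$$

(ii) *Let $y(t)=y-tv$, $A=H'(y)$ and $\Delta=\langle H(y(-T))-H(y(T)),v\rangle$. Let $\delta_0>0$ be below a small absolute constant. If $T_0\le\delta_0^2T$ and $M^2u^3T_0\Delta\le\delta_0^6$, then*
$$|\langle(H'(y(t))-A)\xi,\zeta\rangle|\le C\delta_0|\xi|_u|\zeta|_u\qquad(|t|\le T_0).$$

*The constants $C$ are absolute.*

*Proof.* (i) Averaging the monotonicity inequalities between $Y+\xi$ and $Y_1,Y_2$ gives
$$\big\langle\tfrac12(H(Y_1)+H(Y_2))-H(Y),\xi\big\rangle\le E/4+\langle H(Y+\xi)-H(Y),\xi\rangle.$$
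The last term is at most $4|\xi|_u^2$ when $|\xi|\le1/(Mu)$. Take $|\xi|_u=\sqrt E$, or let $\xi\to0$ if $E=0$.

(ii) By symmetry take $t>0$, and put $A_t=H'(y(t))$. Apply monotonicity to consecutive points of the chain $y(-T)$, $y+\zeta$, $y(t)+\xi$, $y(T)$. This gives
$$\langle H(y(t)+\xi)-H(y+\zeta),\xi-\zeta\rangle\ge-t\left[\Delta+\frac{\langle H(y(t)+\xi)-H(y(T)),\xi\rangle}{T-t}+\frac{\langle H(y+\zeta)-H(y(-T)),\zeta\rangle}T\right].$$
Take $\max\{|\xi|,|\zeta|\}=r:=\delta_0^2/(Mu)$, so that $t\Delta\le Mr^3$. Average the inequality with its version for $(-\xi,-\zeta)$ and use Taylor's formula. The linear terms cancel, leaving
$$\langle A_t\xi-A\zeta,\xi-\zeta\rangle\ge-C\delta_0^2\big(\mathcal N(\xi)^2+\mathcal N(\zeta)^2\big),\qquad\mathcal N(\xi)^2=|\xi|_u^2+\langle A_t\xi,\xi\rangle.$$
By homogeneity this holds for all $\xi,\zeta$.

Substituting $\xi=\zeta\pm\delta_0\zeta'$ with $\mathcal N(\zeta)=\mathcal N(\zeta')=1$ gives $|\langle(A_t-A)\zeta,\zeta'\rangle|\le C\delta_0$. The choice $\zeta'=\zeta$ then shows that $\mathcal N\le2|\cdot|_u$. ∎

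### 2.3. One block

Run $\mathrm{Block}(u)$ in a frame of scale $u$, with initial offset $w_{\rm in}$ and final offset $w_{\rm out}$. Fix any vector $c$ and set
$$\Psi=\max_t|\psi(t)-c|_u^*,\qquad\Delta=\langle\psi(-T_u)-\psi(T_u),v\rangle,$$
$$I=\|w_{\rm in}\|_u+u^{3/2}(|c|+\sqrt\Delta)+u\Psi,\qquad I^+=I+Q^2u\Psi.$$
We measure the excursions of the block and the regularity of its output by
$$W=\sum b([w_x]_u+[w_z]_u)+\Big(\sum b(|w_x|^2+|w_z|^2)\Big)^{1/2},\qquad Z=u^2[H(x_{\rm out})-v]_u+u[w_{\rm out}]_u.$$
Put $\kappa_u=\delta/(M\sqrt u)$. By (2.4),
$$W\le\kappa_u\quad\Longrightarrow\quad\sum b(|r_x|_u^*+|r_z|_u^*)\lesssim\delta W.\tag{2.6}$$

In the analysis we let all $2N$ slots run, with the closing block branching off after slot $U$. We include the unused slots in $W$.

**Proposition 2.8.** *There is an event $\mathcal E$ such that*
$$\Pr(\mathcal E^c)\le QI^+/\kappa_u,\qquad\mathbb E[1_{\mathcal E}W]\le Q^{1/10}I^+,\qquad\mathbb E[1_{\mathcal E}Z]\lesssim I.$$

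*Proof.* For base blocks all the norms are equivalent, and Lipschitz continuity gives $W,Z\lesssim I$ surely. We proceed by induction, applying the proposition to each sub-block conditionally on its past. We may assume $I^+\le\kappa_u/Q$, since otherwise $\mathcal E=\emptyset$ works.

Let $t_k,w_k,P_k$ be the time, offset and polynomial at the end of slot $k$.

**(a) Frames for the sub-blocks.** Put $\tau_k=s(k+1)$, $X_k=I/\tau_k$ and
$$\bar w_k=P_k(A)w_{\rm in}+\widehat P_k(A)c,\qquad\bar c_k=A\bar w_k+c=P_k(A)(Aw_{\rm in}+c).$$
Since $a_l\le2sl$, Lemmas 2.4 and 2.5 and (2.2) give
$$[\bar w_k]_u\lesssim X_k,\quad|\bar w_k|\lesssim\sqrt{\tau_k}X_k,\quad|\bar c_k|\lesssim X_k/\sqrt{\tau_k},\quad\sum_ka_{k+1}/\tau_k\lesssim1.\tag{2.7}$$
The last bound follows by grouping the indices dyadically.

Apply (2.5) with $c'=0$. By Lemma 2.4(iii), the defects in slot $l$ enter $\|w_k-\bar w_k\|_u$ with a factor $\lesssim1+Q^2/(k-l+1)^2$. So, while the accumulated $W$ is at most $\kappa_u$,
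$$\sum_k\|w_k-\bar w_k\|_u\lesssim Q^2(u\Psi+\delta W).\tag{2.8}$$

For slot $0$ we use the original line and the vector $c$. For a sub-block of scale $\sigma$ in slot $k+1$, we use the parallel line $y(t)+\bar w_k$ and the vector $\bar c_k$. We do the same for the closing block, with $k=U$. In these cases $\sigma\lesssim\tau_k$. The line is a frame because $M\sigma|\bar w_k|\lesssim M\sqrt uI\le\delta/Q$.

Primes will mark the quantities of a sub-block. We have
$$\Psi'\lesssim\Psi+\delta X_k,\qquad\Delta'\lesssim X_k^2/\sigma.\tag{2.9}$$
The first bound follows from (2.4). For the second, let $Y=y(t)+\bar w_k$. Monotonicity and (2.4) give
$$\langle H(y(t+\sigma))-H(Y),v\rangle\le\sigma^{-1}\langle H(Y)-H(y(t+\sigma)),\bar w_k\rangle\lesssim X_k^2/\sigma.$$
The same bound holds for $\langle H(Y)-H(y(t-\sigma)),v\rangle$. Thus $\Delta'\lesssim\Delta+X_k^2/\sigma$, and $\Delta\le I^2/u^3$.

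For a waiting or closing block it follows that
$$I'^+\lesssim\sigma X_k+\|w_k-\bar w_k\|_u+Q^2\sigma\Psi.\tag{2.10}$$

**(b) The long step.** Let $a=a_{k+1}\le\Lambda\sigma$, where $\sigma$ and $Z'$ belong to the waiting block. Since $w_z=w_x-a(H(x)-v)$, both offsets of the long step satisfy
$$[w-\bar w_k]_\sigma\lesssim\Lambda Z'/\sigma.$$
The next offset is $w^+=w_x-b\big(\bar c_k+A(w_z-\bar w_k)+\rho_z\big)$. Using $s\lesssim a$, (2.7) and (2.9), the following damping block therefore has
$$I''^+\lesssim aX_k+\Lambda^2Z'+b|\rho_z|_u^*+Q^2s\Psi.\tag{2.11}$$
Also, by (2.7) and the triangle inequality,
$$W\lesssim I+\sum_{\text{sub-blocks}}W'+\Lambda^2\sum_{\text{waiting blocks}}Z'.\tag{2.12}$$

**(c) The bound on $W$.** Stop the accounting when the event of a sub-block fails, omitting that sub-block, or when the accumulated $W$ exceeds $\kappa_u$. Let $\bar W$ be the value reached, and put $S=I^++Q^2\delta\,\mathbb E\bar W$.

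By (2.8) and (2.10), the expected sum of the $I'^+$ is $\lesssim S$. By induction, so is the expected sum of the $Z'$. By (2.11), the expected sum of the $I''^+$ is $\lesssim\Lambda^2S$.

Let $K',K''\ge1$ be the constants in the bound on $W$ for the waiting blocks and for $\mathrm{Block}(s)$. Then (2.12) gives $\mathbb E\bar W\lesssim(K'+\Lambda^2K'')S$. The term containing $\mathbb E\bar W$ can be absorbed on the left, so
$$\mathbb E\bar W\le KI^+,\qquad K\lesssim K'+\Lambda^2K''.$$
A chain of nested blocks passes from $u$ to $s$ at most $\ell+1$ times. Hence $K\lesssim\Lambda^{2\ell+2}$, and $K\le Q^{1/10}$.

Base blocks never fail, and $\kappa_\sigma=\kappa_u\sqrt{u/\sigma}$. By Markov's inequality and induction, the probability of stopping is
$$\lesssim\big(Q^{-9/10}+\Lambda^{-1/2}+\Lambda^2Q^{-1/2}\big)\,QI^+/\kappa_u.\tag{2.13}$$

**(d) Regularity of $\psi$.** Condition on a run of the $2N$ slots that was not stopped, and let $W$ now refer to that run. The index $U$ is still uniform. Put
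$$\bar\varphi=(I+Q^3\delta W)/u^2.$$
Since $I^+\le2Q^2I$, the expectation of $\bar\varphi$ over unstopped runs is $\lesssim I/u^2$. Also $\delta W\le s^2\bar\varphi$.

The function $\langle\psi(t),v\rangle$ is nonincreasing. Let $\mu$ be the measure of its decrease, which has mass $\Delta$. Define
$$\varphi_k^2=\bar\varphi^2+\sum_{\sigma=2^is\le T_u}\frac{\mu([t_k-2\sigma,t_k+2\sigma])}\sigma,$$
where $i\ge0$. Consecutive times $t_k$ differ by at least $\gamma c_1s$, so
$$\sum_k\varphi_k^2\lesssim N\bar\varphi^2,\qquad Mu^{5/2}\varphi_k\lesssim\delta/\sqrt Q.\tag{2.14}$$

Let $\psi_k=\psi(t_k)$ and $\Phi(h)=\psi(t_k+h)-\psi_k$. Lemma 2.7(i) gives
$$|\Phi(2h)-2\Phi(h)|_u^*\lesssim\big(|h|\,\mu([t_k-2|h|,t_k+2|h|])\big)^{1/2}\lesssim(s+|h|)\varphi_k.$$
Double $h$ until its size is of order $Du$, and use $|\Phi|_u^*\le2\Psi$ there. Summing the resulting inequalities, we obtain
$$|\psi(t)-\psi_k|_u^*\lesssim(s+|t-t_k|)\varphi_k.\tag{2.15}$$

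**(e) A second frame at each clean index.** Let $k$ be clean. Apply (2.5) with the constant vector $\psi_k$ and $c'=0$. Let $e_k$ be the part of the error that comes from the last damping block, and put
$$w_k^\circ=w_k-e_k,\qquad f_k=Aw_k^\circ+\psi_k.$$

Write $\tau_{lk}=s(k-l+1)$ and $a_0=s$. By cleanness, all times in slot $l$ are within $\lesssim\tau_{lk}$ of $t_k$, and $\sum_la_l/\tau_{lk}\lesssim1$. By (2.15), the sum of $b|\rho|_u^*$ over slot $l$ is $\lesssim a_l\tau_{lk}\varphi_k$, apart from remainders that total $\lesssim\delta W$ over all slots.

Every error term outside $e_k$ carries the decay factor of Lemma 2.4(iii) at scale $\tau_{lk}$. The polynomial $P_k$ decays at scale $u$, and $\|\psi_k\|_u\le I/u$. Lemma 2.5(iv) therefore yields
$$\|e_k\|_u\lesssim s^2\varphi_k,\quad[f_k]_u\lesssim\varphi_k,\quad|Af_k|\lesssim\varphi_k/\sqrt s,\quad[w_k^\circ]_u\lesssim u\varphi_k.\tag{2.16}$$
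For the last bound we also used (2.2) and $Aw_k^\circ=f_k-\psi_k$.

Set $v_k=v+f_k$ and $y_k(t)=y(t_k)+w_k^\circ-tv_k$ for $|t|\le T_s$. By (2.14) and (2.16), this is a frame of scale $s$. On it,
$$H(y_k(t))-v_k=\psi(t_k+t)-\psi_k-tAf_k+r,\qquad|H(y_k(t))-v_k|_s^*\lesssim s\varphi_k.\tag{2.17}$$
Use this frame, with $c=0$, for a closing block that starts after slot $k$. Its initial offset is $e_k$, so its size satisfies
$$I_k\lesssim s^2\varphi_k+s^{3/2}\sqrt{\Delta_k}.\tag{2.18}$$
Here $\Delta_k=\pi_k(-T_s)-\pi_k(T_s)$ and $\pi_k(t)=\langle H(y_k(t)),v_k\rangle-\frac12|v_k|^2$.

**(f) The $\Delta_k$ telescope.** Let $j<k$ be clean, with $\tau=t_k-t_j\ge4T_s$ and $\varphi_j,\varphi_k\le\varphi$. Put $\zeta=w_k^\circ-w_j^\circ+\tau f_j$. Formula (2.5) between the two slots, with the constant vector $\psi_j$, gives
$$\zeta=\widetilde P(A)Af_j+P(A)e_j-e_k+e,\qquad\|e\|_u\lesssim\tau^2\varphi.$$
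Hence $|J_\tau\zeta|\lesssim\tau^{3/2}\varphi$. We also have the identity
$$A\zeta=(f_k-f_j)-(\psi_k-\psi_j)+\tau Af_j.$$
Applying $J_\tau^2$ to it gives $|J_\tau^2(f_k-f_j)|\lesssim\sqrt\tau\varphi$. By Lemma 2.5(iii), $|f_k-f_j|\lesssim\sqrt\tau\varphi$. The identity then gives $\|A\zeta\|_\tau\lesssim\tau\varphi$. Using Lemma 2.5(iii) again,
$$[\zeta]_\tau\lesssim\tau\varphi,\qquad[v_k-v_j]_\tau\lesssim\varphi.$$

Let $Y=y_j(T_s)$, $Y'=y_k(-T_s)$ and
$$h=\frac{Y-Y'}{\tau-2T_s}=v_j-\frac{\zeta+T_s(v_k-v_j)}{\tau-2T_s}.$$
Then $[h-v_j]_\tau\lesssim\varphi$, and so $|h-v_j|_s\lesssim\sqrt{\tau/s}\,\varphi$. By (2.17), $\pi_j(T_s)$ differs from $\langle H(Y),h\rangle-\frac12|h|^2$ by
$$\big|\langle H(Y)-v_j,v_j-h\rangle+\tfrac12|v_j-h|^2\big|\lesssim\tau\varphi^2.$$
The same holds for $\pi_k(-T_s)$ and $Y'$. Monotonicity gives $\langle H(Y)-H(Y'),h\rangle\ge0$, and therefore
$$\pi_k(-T_s)-\pi_j(T_s)\lesssim\tau\varphi^2.$$

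The same computation compares $y_k(\pm T_s)$ with the ends $y(\pm T_u)$ of the original frame, with error $\lesssim u\varphi^2$. In that case $[h-v]_u$ and $[h-v_k]_u$ are $\lesssim\varphi$ directly by (2.16), and $|\psi|_u^*\le u\bar\varphi$.

Adding these inequalities gives $\sum\Delta_k\lesssim u\varphi^2$ over any $4T_s$-separated family of clean indices with $\varphi_k\le\varphi$. Any family splits into $\lesssim1$ separated ones, so the separation can be dropped.

By (2.14), the number of indices with $\varphi/2<\varphi_k\le\varphi$ is $\lesssim N\bar\varphi^2/\varphi^2$. By Cauchy–Schwarz, they contribute $\lesssim\sqrt{Nu}\,\bar\varphi$ to $\sum\sqrt{\Delta_k}$. There are $O(\ln m)$ dyadic values of $\varphi$, and $u\le Ns$. Averaging over $U$ and using (2.18),
$$\mathbb E_U\varphi_U\lesssim\bar\varphi,\qquad\mathbb E_UI_U\lesssim s^2\bar\varphi.$$

**(g) The bound on $Z$.** Let $\mathcal E$ be the event that the accounting in (c) never stops and that the closing block's event also holds in the frame $y_U$. On $\mathcal E$, (2.16) gives
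$$Z\lesssim u^2(\varphi_U+Z'/s^2),$$
where $Z'$ refers to that frame. Induction gives $\mathbb E[1_{\mathcal E}Z]\lesssim I$.

If the closing block is not a base block, then $s=u/Q$, and $I_U^+\le2Q^2I_U$ has expectation $\lesssim I$. Its failure probability is therefore $\lesssim Q^{-1/2}\cdot QI/\kappa_u$. Together with (2.13), this proves the bound on $\Pr(\mathcal E^c)$. ∎

### 2.4. One round and the main theorem

A *round* is a pass through Algorithm 2 with $m\ge m_0$. It is *successful* if the test in Step 2 holds or the trial is accepted.

**Lemma 2.9.** *For a sufficiently large absolute $b_0$, each round is successful with conditional probability at least $\frac12$.*

*Proof.* In this proof $C$ denotes absolute constants. The symbol $o$ denotes a quantity bounded by $Q^CB^{-1/C}$, with $C$ independent of $b_0$. At the end we take $b_0$ so large that every $o$ is at most $Q^{-10}$.

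Suppose that the test in Step 2 fails, and put $u=j$. By Lemma 2.3(iii), $\sum|g_{i+1}-g_i|^2\le3d$, and each value $H(z)$ in Step 2 is within $2\sqrt d$ of its $g_i$. If $j<m$, it follows that $j\ge\theta^2/(3d)=B^4/3$. The same bound holds for $j=m$, since $\ell>4b_0$. Also
$$Mu^2\theta\le B^{-3}.$$
By minimality in Step 3, no pair inside $[k,k+Bj]$ with lag at most $j/2$ turns by more than $\theta$. So in this window
$$|g_i-g_{i'}|\le\theta(1+3|i-i'|/j).\tag{2.19}$$

**(a) A frame.** Put $i_0=\lceil j/B^{1/10}\rceil$, and choose a multiple $N_1$ of $i_0$ in $[Q^2j,2Q^2j]$. Let $y(t)=y-tv$, $|t|\le N_1/2$, be the chord from $x^{k_1-N_1}$ to $x^{k_1+N_1}$. By (2.1) and (2.19), its $\Delta$ is at most $Q^C\theta^2$. The points of the short steps along it satisfy $|H-v|\le Q^C\theta$ and $|w|\le Q^Cu\theta$.

The longer chord joining $x^{k_1\pm\lfloor Bj/4\rfloor}$ has $\Delta\le CB^2\theta^2$. At equal times the two chords are within $CB^2u\theta$ of each other. Let $A$ be the Jacobian at the midpoint of the longer chord, and apply Lemma 2.7(ii) to that chord with $\delta_0^2=10Q^2/B$. It follows that (2.3) and (2.4) hold along the shorter chord with $\delta$ replaced by $o$.

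By Lemma 2.7(i) and repeated bisection, on any interval of length $h$ the function $\psi$ differs from its linear interpolant by at most $Q^C\sqrt h\,\theta$ in $|\cdot|_u^*$. In particular $|\psi|_u^*\le Q^C\sqrt u\theta$. Solving (2.4) for $Aw$ then gives $[w]_u\le Q^C\sqrt u\theta$ for the points of the short steps. Their remainders satisfy $|r|_u^*\le o\sqrt u\theta$.

**(b) Monotonicity is nearly tight along the short steps.** Put
$$\operatorname{gap}_i(l)=\langle g_l-g_{l+i},x^l-x^{l+i}\rangle\ge0.$$
Let $\bar g$ and $V_i(l)$ be the mean and variance of $g_l,\dots,g_{l+i-1}$. Then
$$i\big(V_i(l+1)-V_i(l)\big)=|g_{l+i}-\bar g|^2-|g_l-\bar g|^2-|g_{l+i}-g_l|^2/i.$$
The chord velocity $2(x^l-x^{l+i})/i$ is within $2\sqrt d$ of $\bar g$. For $B^2\le i\le4j$, (2.1) therefore gives, inside the window,
$$4\operatorname{gap}_i(l)/i=i\big(V_i(l+1)-V_i(l)\big)+O(\theta^2/B^2).\tag{2.20}$$

Since $V_i\le C\theta^2$, summing over $l$ shows that $\mathbb E\operatorname{gap}_i(k_1+l)\le Cj\theta^2/B$ for $|l|\le N_1$. By Markov's inequality, with probability at least $0.8$ both of the following hold:

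- $\operatorname{gap}_{2i_0}(k_1+l)\le Q^CB^{-9/10}u\theta^2$ for all multiples $l$ of $i_0$ with $|l|\le N_1$;
- the mean of $\operatorname{gap}_i(k_1)$ over $B^2\le i\le4j$ is at most $Cu\theta^2/B$.

Fix such a $k_1$.

**(c) An affine model.** Apply Lemma 2.7(i) to pairs of iterates $2i_0$ apart on this grid. The terms $Aw$ in (2.4) cancel. So the second differences of $\psi$ on the grid are at most $Q^CB^{-9/20}\sqrt u\theta$ in $|\cdot|_u^*$.

The grid has at most $Q^CB^{1/10}$ points. Summing twice and using the interpolation bound in (a), we obtain vectors $c,c'$ with
$$|\psi(t)-c-tc'|_u^*\le o\sqrt u\theta,\qquad|c|_u^*+u|c'|_u^*\le Q^C\sqrt u\theta.\tag{2.21}$$
Let $w_{\rm in}$ be the offset of $x^{k_1}$. Adjust $c$ within this error so that $F_0:=g_{k_1}-v$ equals $Aw_{\rm in}+c$. Put $\alpha=AF_0-c'$, so that $|J_u\alpha|\le Q^C\theta/u$.

For a sequence of steps from $x^{k_1}$ with $|P|\le1$ and duration $\tau\le Q^2u$, define
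$$w^P=w_{\rm in}-\tau F_0+\widetilde P(A)\alpha,\qquad F^P=Aw^P+c+\tau c'=F_0+\widehat P(A)\alpha.$$
By (2.2), $|F^P|\le Q^C\theta$ and $[w^P]_u\le Q^C\sqrt u\theta$.

We will use the following consequence of Lemma 2.5(iii), taken at $\sigma=uB^{-1/C}$ with $C$ large:
$$\|e\|_u\le o\,u^{3/2}\theta\ \text{ and }\ [e]_u\le Q^C\sqrt u\theta\quad\Longrightarrow\quad|e|\le o\,u\theta.\tag{2.22}$$

**(d) If $j<m$, then $|J_u\alpha|\gtrsim\theta/u$.** Let $\bar g$ and $V=V_{4j}(k)$ be the mean and variance on $[k,k+4j)$. Choose $i'\in[k+2j,k+4j)$ with $|g_{i'}-\bar g|^2\le2V$.

For $i\in\{k,k+j\}$, the chord velocity from $x^i$ to $x^{i'}$ is within $2\sqrt V+2\sqrt d$ of $\bar g$. So (2.1) gives $|g_i-\bar g|^2\le C(V+d)$. Since $|g_{k+j}-g_k|>\theta$, we get $V\ge\theta^2/C$. Summing (2.20) gives $V_{4j}(k_1)\ge\theta^2/C$ as well.

Let $h_i=2(x^{k_1}-x^{k_1+i})/i$. By (2.1),
$$|g_{k_1+i}-h_i|^2\le|g_{k_1}-h_i|^2+4\operatorname{gap}_i(k_1)/i.$$
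By (2.19), the lags $i<j/C$ contribute little to the variance when $C$ is large. By (b), the gaps of the other lags are small on average. So some $i\in[j/C,4j]$ has $|g_{k_1}-h_i|\ge\theta/C$.

For these $i$ short steps, (2.5), (2.21) and (2.22) give
$$\tfrac i2(g_{k_1}-h_i)=\widetilde P(A)\alpha+e,\qquad|e|\le o\,u\theta.$$
The claim follows from (2.2).

**(e) The trial follows the model.** We claim that, with probability at least $0.9$, all $Q$ blocks have $W,Z\le Q^Cu^{3/2}\theta$.

Suppose that this holds for the preceding blocks. Their defects in the model (2.21) satisfy $\sum b|\rho|_u^*\le o\,u^{3/2}\theta$. By (2.5) and Lemma 2.4(iii), the next block starts at $w^P+e$ with $\|e\|_u\le o\,u^{3/2}\theta$. Taking the zero vector in the definition of $I$, it has $I^+\le Q^{C'}u^{3/2}\theta$, with $C'$ independent of $C$. Take $C=C'+2$. Proposition 2.8 and Markov's inequality bound the failure probability by $1/(10Q)$, which proves the claim.

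On this event, let $P$ be the polynomial of the whole trial, $w'$ the offset of $x'$, and $f'=H(x')-v$. Write $w'=w^P+e$, so that $f'-F^P=Ae+\rho$ with $|\rho|_u^*\le o\sqrt u\theta$.

The bound on $Z$ and the identity $AF^P=P(A)\alpha+c'$ give
$$[e]_u\le Q^C\sqrt u\theta,\qquad[f'-F^P]_u\le Q^C\theta/\sqrt u.$$
Also $|J_\sigma^2(Ae+\rho)|\le\sigma^{-3/2}\|e\|_u+\sigma^{-1/2}|\rho|_u^*$. Using Lemma 2.5(iii) as in (2.22), we obtain
$$|w'-w^P|\le o\,u\theta,\qquad|f'-F^P|\le o\,\theta.\tag{2.23}$$

Put $f_x=H(x)-v$ and $f_z=H(z)-v$. Since $b\le a$, the gain of a step is at least
$$ab\big(\tfrac12|v|^2-3|f_x|^2-2|f_z|^2\big).$$
Here $af_x=w_x-w_z$ and $bf_z=w_x-w^+$. By the bounds on $W$ and $Z$, the negative terms total at most $Q^Cu^3\theta^2\le o\,u^2G^2$. Since $|v|\ge G/2$ and $\sum ab\gtrsim Qu^2$, the gain of the trial is at least $u^2G^2$.

Finally, (2.1) gives $|H(x')|^2\le G^2+Q^C\theta^2\le G^2(1+1/m)$. So the trial is accepted if $j=m$.

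**(f) If $j<m$, the residual decreases.** We compare the trial with implicit steps in the affine model. Let $\tau$ be its duration, and put
$$\Sigma=\sum(2ab-b^2),\qquad n_1=\lceil\tau^2/\Sigma\rceil,\qquad\sigma=\tau/n_1,\qquad S(\lambda)=(1+\sigma\lambda)^{-n_1}.$$
Up to factors $\lesssim1$, $n_1$ equals $Q$ and $\sigma$ equals $u$. Also $|n_1\sigma^2-\Sigma|\lesssim u^2$. Put $n_2=\lceil Q^{3/4}\rceil$, $n_3=\lceil Q^{1/4}\rceil$ and $\omega=u|\lambda|$.

On $\partial\Omega$, both $|P|$ and $|S|$ are at most $(1+c_*\omega^2)^{-c_*Q}$ for some $c_*\gtrsim1$. This remains true after multiplication by $|1+\sigma\lambda|^{n_2}$. For $\omega\le Q^{-2/5}$, Taylor expansion gives $|\ln(P/S)|\lesssim\omega^2+Q\omega^3$. For larger $\omega$, the preceding bound is smaller than any fixed power of $Q^{-1}$. Thus, on $\partial\Omega$,
$$|P-S|\,|1+\sigma\lambda|^{n_2}\lesssim\min\{\omega,\sqrt Q\,\omega^2\}.\tag{2.24}$$
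Since $P-S$ has a double zero at the origin, the maximum principle extends both bounds to $\Omega$.

Starting from $F_0$ and $\tilde w_0=w_{\rm in}$, define
$$F_i=F_{i-1}-\sigma J_\sigma^i\alpha,\qquad\tilde w_i=\tilde w_{i-1}-\sigma F_i.$$
Then $F_i=A\tilde w_i+c+i\sigma c'$. The pair $\tilde w_{n_1},F_{n_1}$ is given by the formulas for $w^P,F^P$ with $S$ in place of $P$.

Put $\vartheta=\sigma|J_\sigma^{n_2}\alpha|$. By (2.23) and (2.24),
$$|w'-\tilde w_{n_1}|\lesssim\sqrt Q\,u\vartheta+o\,u\theta,\qquad|f'-F_{n_1}|\lesssim\vartheta+o\,\theta.$$
Let $i_*=n_1-n_3\ge n_2$ and $h=(\tilde w_{i_*}-w')/(n_3\sigma)$. The increments $|F_i-F_{i-1}|$ are nonincreasing, so
$$|f'-h|\lesssim Q^{1/4}\vartheta+o\,\theta.\tag{2.25}$$

Now apply monotonicity of $H$ along the chain
$$Y_0=x^{k_1},\ Y_1,\ \dots,\ Y_{i_*},\ x',\qquad Y_i=y(i\sigma)+\tilde w_i.$$
Its links have directions $v+F_i$ and, at the end, $v+h$. All offsets have $[\cdot]_u\le Q^C\sqrt u\theta$. Hence the defects are at most $o\sqrt u\theta$ in $|\cdot|_u^*$. The vectors $h$ and $F_i$, $i\ge1$, are difference quotients of offsets, so they are at most $Q^C\theta/\sqrt u$ in $|\cdot|_u$. Therefore
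$$\langle H(Y_{i-1})-H(Y_i),v\rangle\ge\langle F_i-F_{i-1},F_i\rangle-o\,\theta^2,$$
$$\langle H(Y_{i_*})-H(x'),v\rangle\ge\langle f'-F_{i_*},h\rangle-o\,\theta^2.$$
Adding these inequalities and completing the squares gives
$$|g_{k_1}|^2-|H(x')|^2\ge\sum_{i\le i_*}|F_i-F_{i-1}|^2-|f'-h|^2-o\,\theta^2.$$

The sum is at least $Q^{3/4}\vartheta^2$, so half of it absorbs the term in $\vartheta$ from (2.25). It is also at least $\sigma^2|J_\sigma\alpha|^2$, which is $\gtrsim\theta^2$ by (d). The right side is therefore at least $\theta^2/Q\ge d$, and the trial is accepted.

The events in (b) and (e) hold together with probability at least $0.72$. ∎

**Theorem 2.10.** *For every $\eta>0$, the parameters of Algorithm 2 can be chosen, depending only on $\eta$, so that the following holds. Suppose (S1)–(S3), and let $0<\varrho\le L/M$ and $\varepsilon>0$. Applied to $H/L$ with tolerance $\varepsilon/L$, the algorithm almost surely returns a point with $|H(x)|\le\varepsilon$. The expected number of evaluations of $H$, including all discarded ones, is at most*
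$$C_\eta\Big(1+\frac{L\varrho}\varepsilon\Big)^{4/3+\eta}\Big(\frac{R^2}{\varrho^2}+\ln\Big(2+\frac{LR}\varepsilon\Big)\Big).\tag{2.26}$$
*For $\varrho=\min\{R,L/M\}$ and $\varepsilon\le L\varrho$, it is at most*
$$C_\eta\Big(1+\frac{MR}L\Big)^{2/3}\Big(\frac{LR}\varepsilon\Big)^{4/3+\eta}.\tag{2.27}$$
*The constant $C_\eta$ depends only on $\eta$.*

*Proof.* Normalize $L=1$. By Lemma 2.3 and Step 5, $|x-\hat x|$ never increases between visits to Step 1. A pass with $m<m_0$ has $G>\varrho m_0^{-3/2}$, so there are at most $6m_0^3R^2/\varrho^2$ such passes.

In every round, $m\le\bar m:=(1+\varrho/\varepsilon)^{2/3}$ and $B\le\bar B:=(2\bar m^{1/\ell})^{b_0}$. An accepted trial with $j=m$ has gain at least $m^2G^2\ge\varrho^2/(8m)$. Summing over these trials,
$$\sum1/m\le8R^2/\varrho^2.$$
So there are at most $8\bar mR^2/\varrho^2$ of them, and together they increase $\ln G^2$ by at most $8R^2/\varrho^2$.

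No other pass increases $G$. Every other successful round decreases $\ln G^2$ by at least $d/G^2\ge1/(\bar B^{10}\bar m)$. Initially $G\le R$. The number of successful rounds is therefore at most
$$C\bar B^{10}\bar m\big(R^2/\varrho^2+\ln(2+R/\varepsilon)\big).$$

By Lemma 2.9, the expected number of rounds is at most twice this. By Lemma 2.4(iv), each round costs $O(\bar B\bar m)$ evaluations. Choose $\ell>4b_0$ with $22b_0/(3\ell)\le\eta/2$. This gives (2.26), even with $\eta/2$ in place of $\eta$. The spare power absorbs the logarithm in (2.27). ∎

## 3. Comparison with existing methods

The spectral parameters in [5] are bounded in terms of $L$ and the fixed algorithm parameters, by (2.21) and (2.42) there. So are the line search factors. The usual rotation example, as in [6], therefore applies to both algorithms of that paper.

**Proposition 3.1.** *Consider (1.2) with $a_k\le\bar a$ and*
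$$b_k=\Gamma\,\frac{\langle H(z_k),x_k-z_k\rangle}{|H(z_k)|^2},\qquad0<\Gamma<2.$$
*For $\varepsilon\le LR/2$ there is a linear map on $\mathbb R^2$ satisfying (S1)–(S3) for which $|H(x_k)|\le\varepsilon$ requires $k\ge3R^2/(16\bar a^2\varepsilon^2)$.*

*Proof.* Let $H$ be $\omega=2\varepsilon/R$ times a rotation through a right angle, and let $|x_0|=R$. A direct computation gives
$$|x_{k+1}|^2=\Big(1-\Gamma(2-\Gamma)\frac{a_k^2\omega^2}{1+a_k^2\omega^2}\Big)|x_k|^2.$$
Hence $|x_k|^2\ge(1-k\bar a^2\omega^2)R^2$, while $|H(x_k)|\le\varepsilon$ requires $|x_k|\le R/2$. ∎

Table 1 lists the orders in $\varepsilon$ for unconstrained problems.

**Table 1.** Evaluations needed for $|H(x)|\le\varepsilon$.

| Method | Form (1.2) | Class of monotone maps | Evaluations |
|---|---|---|---|
| Constant steps [6, 7] | yes | Lipschitz | $\Theta(\varepsilon^{-2})$ |
| Inertial spectral parameters [5] | yes | linear | $\Omega(\varepsilon^{-2})$ |
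| Power-law steps [13] | yes | biaffine saddle | $O(\varepsilon^{-1-\eta})$ |
| **Algorithm 2** | yes | Lipschitz, with Lipschitz Jacobian | $O(\varepsilon^{-4/3-\eta})$, expected |
| Anchoring [9] | no | Lipschitz | $O(\varepsilon^{-1})$ |

## 4. Conclusion

For unconstrained monotone equations with Lipschitz $H$ and Lipschitz Jacobian, two adaptively chosen positive scalars lower the complexity exponent of (1.2) from $2$ to $4/3+\eta$. Acceleration through the spectral parameter, which is the aim of [5], is thus possible in the worst case. Our rule achieves it by letting the parameter grow as the residual falls, and by testing the gain over groups of steps.

The rule uses randomization, stored residuals, rejection of trials, and bounds on $L$ and $M$. Its constants are very large, and we make no claim of practical efficiency. The theorem does not cover convex constraints or maps that are merely Lipschitz. We do not know whether $4/3$ is the best exponent attainable with (1.2).
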